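# Open Set Domain Adaptation with Dependent Features: Moment Bound and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning bounds for open set domain adaptation compare domains through classifiers, whereas algorithms compare them through moments. The two views agree only if an unknown class that a classifier can separate from a known class cannot also imitate its low-order moments. We prove this for polynomial classifiers when the features are dependent. The result covers every spectrally independent graphical model of bounded degree, dense high-temperature Ising models, and noisy copies of any distribution that is spectrally independent under external fields. For $n$ features, degree $d$ and margin $\gamma$, moments of order $\mathrm{poly}(d,\log n,\log(1/\gamma),1/\varepsilon)$ suffice for error $\varepsilon$. Consequently, one linear program per known class solves open set domain adaptation in quasi-polynomial time. The unknown classes may have any distribution, and their prior need not be known.

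## I. Introduction

In unsupervised open set domain adaptation (UOSDA), a learner sees labeled source samples and unlabeled target samples, and the target may contain classes that the source lacks. Fang et al. [1] gave the first learning bound for this problem, extending the closed set theory of [2]. Their bound involves the prior of the unknown classes and a discrepancy distance over the hypothesis space. Their algorithm tunes the first as a hyper-parameter and replaces the second by a comparison of kernel means. This leaves open when an efficient algorithm provably finds the unknown classes.

There are two challenges. The first is imitation. An unknown class might be separable from a known class by a simple rule and still have the same low-order moments. No method based on those moments could then detect it. The second is dependence. The results that exclude imitation for high-dimensional polynomial classifiers assume independent or Gaussian features, while real features are correlated.

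We address both challenges under *spectral independence*, the standard condition behind rapid mixing of Gibbs samplers. The contributions are as follows.

- We prove that polylogarithmically many moments determine the probabilities of polynomial threshold functions (PTFs) under spectrally independent graphical models. The degree and the bit length of the PTF may themselves be polylogarithmic.
- We prove the same statement without graphical structure when the features contain a constant amount of independent noise.
- We give a convex UOSDA algorithm and bound the target risk of its actual output. It needs no pseudo labels, no target prior and no fitted model of the source.

Section II reviews related work, and Section III gives the definitions. Section IV states the results and the algorithm, Section V gives examples, and Section VI concludes. The appendices contain the proofs.

## II. Related Work

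**Open Set Domain Adaptation.** Garg et al. [3] study the case in which the known class-conditional distributions do not change. The principle of accepting the labeled class while rejecting as much unlabeled data as possible comes from positive-unlabeled learning [4]. Polynomials that bound a classifier pointwise, called *sandwiching polynomials*, are known to give efficient learning under distribution shift [5], [6]. Our main task is to construct them.

**Moment Matching.** On the uniform cube, sandwiching polynomials are known for constant-depth circuits [7], [8], halfspaces [9] and PTFs of fixed degree [10], [11]. Near-optimal independence for Gaussian PTFs is obtained in [12]. More general continuous distributions are treated in [13], for classifiers of low intrinsic dimension.

**Learning under Graphical Models.** Chandrasekaran et al. [14] and Feng et al. [15] construct low-degree $L^2$ approximations under Gibbs distributions. Such an approximation alone says nothing about an unknown class. Braverman's argument [8] turns it into a sandwich for constant-depth circuits, but requires an exponentially small error that threshold functions do not allow. We know of no earlier sandwiching theorem for PTFs under these distributions.

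**Tools.** We use the recent proof of the asymptotic Gotsman–Linial conjecture [16] as a black box. Lemma 3 is a Boolean form of Gaussian local hyperconcentration [17], [18]; an earlier Boolean restriction lemma is in [19]. Lemma 1 borrows Almgren's frequency function from elliptic equations and Garland's local-to-global computation. Lemma 5 follows the localization method of [20]. The Gaussian decomposition in Appendix C is the Hubbard–Stratonovich transform, which [14] also uses for low-degree approximation.

## III. Preliminaries

### A. Definitions and Problem Setting

The feature space is $\mathcal X=[q]^n$ with $n\ge2$, written $\{\pm1\}^n$ when $q=2$.

**Definition 1 (Domains).** The source domain $P^s$ is a distribution on $\mathcal X\times[C]$. The target domain $P^t$ is a distribution on $\mathcal X\times[C+1]$, where label $C+1$ collects the unknown classes.

**Problem (UOSDA).** From $N^s$ labeled source samples and $N^t$ unlabeled target samples, all independent, find $f$ with small risk $R^t(f)=P^t(f(X)\ne Y)$.

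**Definition 2 (Spectral Independence [21]).** For $\kappa\ge1$, a distribution $\mu$ is *$\kappa$-spectrally independent* if
$$\operatorname{Var}\Big(\sum_{i\notin S}a_i(x_i)\,\Big|\,x_S\Big)\le\kappa\sum_{i\notin S}\operatorname{Var}\big(a_i(x_i)\mid x_S\big)$$
for every $S\subseteq[n]$, every feasible $x_S$ and all real functions $a_i$.

For $\sigma\in(0,1)$, a *$\sigma$-noisy copy* of $z\in\{\pm1\}^n$ replaces each coordinate independently, with probability $\sigma$, by a uniform sign.

**Definition 3 (Admissible Distribution).** We call $\mu$ *admissible* in either of two cases.

1. *Graphical case.* $\mu$ is $\kappa$-spectrally independent and
$$\mu(x)\propto\exp\big(\tfrac12\langle\iota(x),J\iota(x)\rangle\big)\prod_a\phi_a(x).$$
Here $\iota(x)\in\mathbb R^{qn}$ is the one-hot encoding and $J$ is symmetric with operator norm at most $L$. Each $\phi_a\ge0$ depends on one clique of a graph $G$ on $[n]$ of maximum degree at most $\Delta$. We take $L,\Delta\ge1$.
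2. *Smoothed case.* $\mu$ is the law of a $\sigma$-noisy copy of $z\sim\mu_0$, and every normalized tilt $\mu_0(z)e^{\langle h,z\rangle}$ is $\kappa$-spectrally independent.

Hard constraints and arbitrary external fields are allowed. We treat $q,\kappa,L,\Delta,\sigma$ as constants, and the coefficients and exponents in $\mathrm{poly}(\cdot)$ may depend on them.

### B. Concepts and Notations

*1) Polynomials.* $V_K$ is the span of the functions of at most $K$ features. It has a spanning set of at most $M=(qn+1)^K$ indicators. Two distributions *match $K$ moments* if their expectations agree on $V_K$. A *$t$-random set* contains each element independently with probability $t$.

*2) Risks.* The hypothesis space $\mathcal H_d$ consists of scoring functions $h=(h_1,\dots,h_{C+1})$, with each $h_c\in V_d$ taking values in $[0,1]$. With $\operatorname{mar}h=h_Y(X)-\max_{c\ne Y}h_c(X)$, put
$$R^t(h)=P^t(\operatorname{mar}h\le0),\qquad R^s_\gamma(h)=P^s(\operatorname{mar}h<\gamma).$$

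*3) Discrepancy.* For $w\ge1$, the shift of the known classes is measured by $\rho_w=\sum_{c\le C}\rho_{w,c}$, where
$$\rho_{w,c}=\sup_{r\in V_K}\big[P^t(r(X)>0,Y=c)-wP^s(r(X)>0,Y=c)\big].$$
It is zero whenever $P^t(x,c)\le wP^s(x,c)$ for all $x$ and all known $c$.

## IV. Proposed Algorithm

### A. Main Theoretical Result and Probes

The proof rests on an observation of $x$ that keeps the value of a low-degree polynomial and loses all high-degree information.

**Definition 4 (Probe).** A random variable $O$, jointly distributed with $x\sim\mu$, is a *$(d,\eta,K,\zeta)$-probe* if:

- **(P1)** for each $p\in V_d$, with probability at least $1-\eta$, $\operatorname{Var}(p\mid O)\le\eta^2\,\mathbb E(p\mid O)^2$;
- **(P2)** for each $f$ orthogonal to $V_K$ in $L^2(\mu)$, $\|\mathbb E(f\mid O)\|_2\le\zeta\|f\|_2$.

**Theorem 1.** *Let $\mu$ be admissible, let $p_1,\dots,p_m\in V_d$ take values in $[-1,1]$, and let $\gamma,\varepsilon\in(0,1/2]$. For*
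$$K=\mathrm{poly}\big(d,m,\log n,\log(1/\gamma),1/\varepsilon\big)$$
*there is $U\in V_K$ such that*
$$U(x)\ge\mathbf 1\big[\min_kp_k(x)\le0\big]\ \text{ for every }x\in\mathcal X,\qquad \mathbb E_\mu U\le\mu\big(\min_kp_k<\gamma\big)+\varepsilon .$$

*Proof sketch.* Appendices A–C construct probes with $K=\mathrm{poly}(d,\log n,1/\eta)\log(1/\zeta)$. Given $x$, consider the probability that the probe reports $p\approx\lambda>0$. By (P2), this function of $x$ is extremely close to a polynomial $a_\lambda$. By (P1), $a_\lambda^2(1-p/\lambda)^2$ has small mean. Yet it is at least $a_\lambda^2$ at every point where $p\le0$. Summing over the scales $\lambda$ gives $U$. Appendix D has the details. ∎

**Remark 1.** Approximating the sign function directly gives a degree proportional to $1/\gamma$, which is useless when $\gamma\le1/n$. Theorem 1 depends only on $\log(1/\gamma)$. Its pointwise inequality also holds outside the support of $\mu$, where unknown classes may lie.

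**Corollary 1.1.** *Let $\mu$ be admissible, and let $Q$ be any distribution that matches $K=\mathrm{poly}(d,b,\log n,1/\varepsilon)$ moments of $\mu$. Then every integer-valued $p\in V_d$ with $|p|\le2^b$ satisfies*
$$|Q(p>0)-\mu(p>0)|\le\varepsilon .$$

**Corollary 1.2.** *If $\mu$ is admissible and is also a $\sigma$-noisy copy of some distribution, the same conclusion holds for every real $p\in V_d$, with $K=(2d/\varepsilon)^{O(d)}\mathrm{poly}(\log n)$.*

Both proofs are in Appendix D.

### B. Algorithm

For each known class $c$ we fit a rejection score $r_c\in V_K$ by minimizing
$$\widehat J_c(r)=\frac{2w}{N^s}\sum_{i:\,y_i^s=c}r(x^s_i)_+\;+\;\frac1{N^t}\sum_j\big(1-r(x^t_j)\big)_+ .\tag{1}$$
For a $\{0,1\}$-valued $r$, this is, up to an additive constant, the target acceptance rate minus a multiple of the source acceptance rate. Thus (1) is a convex, classwise form of the open set difference of [1], with a fixed weight in place of the unknown prior.

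**Algorithm 1.**

1. For each $c\le C$, compute a minimizer $r_c$ of (1).
2. Draw $\theta$ uniformly from $(0,1)$, as in $L^1$ polynomial regression [22].
3. Let $f(x)$ be the least $c$ with $r_c(x)\le\theta$, or $C+1$ if there is none.

### C. Training

Each problem (1) is a linear program, so training takes time polynomial in $C,M,N^s,N^t$.

**Theorem 2.** *Suppose that every source class-conditional distribution is admissible. Let $P^t$ be arbitrary, and take $K$ from Theorem 1 with $m=C$. Then Algorithm 1 satisfies*
$$\mathbb E R^t(f)\le\inf_{h\in\mathcal H_d}\big[R^t(h)+2wR^s_\gamma(h)\big]+2\rho_w+2w\varepsilon+c_0C\Big(2w\sqrt{\tfrac M{N^s}}+\sqrt{\tfrac M{N^t}}\Big),$$
*where $c_0$ is an absolute constant.*

The proof is in Appendix E. If $d$, $C$, $w$, $\log(1/\gamma)$ and $1/\varepsilon$ are polylogarithmic in $n$, then quasi-polynomial time and samples make the last term at most $\varepsilon$.

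## V. Examples and Consequences

**Sparse models.** On bounded-degree graphs, the hard-core model [21] and the Ising model [23] are spectrally independent for fixed parameters inside the tree uniqueness region, so they are admissible.

Bounded-degree Ising models with bounded parameters are also noisy copies. Indeed, each edge factor $e^{\beta x_ix_j}$ is proportional to $\mathbb E_s e^{as(x_i+\operatorname{sgn}(\beta)x_j)}$, where $s$ is a uniform sign and $\cosh2a=e^{2|\beta|}$. The model is therefore a mixture of product distributions with bounded fields. Corollary 1.2 then covers all real halfspaces and all PTFs of fixed degree in the uniqueness region.

**Dense models.** Suppose the spectrum of an Ising interaction matrix lies in an interval of length $\ell<1$. Then $\operatorname{Var}f\le(1-\ell)^{-1}\sum_i\mathbb E\operatorname{Var}(f\mid x_{-i})$ for every external field [24]. Conditioning preserves the hypothesis, so $\kappa=1/(1-\ell)$. With high probability this includes the Sherrington–Kirkpatrick model at inverse temperature below $1/4$.

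**Models without a graph.** Let $\xi$ be the indicator vector of a weighted random basis of a matroid, with marginals $\pi_i$. Log-concavity [25] gives $\operatorname{Var}\sum a_i\xi_i\le\sum a_i^2\pi_i$. The dual matroid gives the same bound with $1-\pi_i$. Splitting $a_i=a_i(1-\pi_i)+a_i\pi_i$ yields $\kappa=2$. Noisy copies of these distributions are admissible.

**Other classifiers.** Under any distribution on the cube, a circuit of size $s$ and depth $D$ agrees with probability $1-\varepsilon$ with an integer-valued polynomial whose degree and logarithmic sup norm are $(\log(s/\varepsilon))^{O(D)}$; see [8]. Apply this to $(\mu+Q)/2$. Corollary 1.1 then extends to majority votes of polynomially many polynomial-size, constant-depth circuits, including ensembles of decision trees.

## VI. Conclusion and Future Work

Under spectral independence, together with graphical structure or noise, a polynomially separable unknown class cannot imitate the moments of a known class. This gives an efficient algorithm with a guarantee on its target risk.

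The results are theoretical: the exponents are large and unoptimized, and we report no experiments. For unrestricted real coefficients our bound is exponential in $d$. Removing that dependence under dependent features is left for future work.

## Appendix A. Erasures Remove High-Degree Information

**Lemma 1.** *Let $\mu$ be $\kappa$-spectrally independent, let $f\perp V_K$, and let $S$ be $(1-\delta)$-random. Then*
$$\mathbb E_S\|\mathbb E(f\mid x_S)\|_2^2\le e^{-(K+1)\delta^\kappa/\kappa}\|f\|_2^2 .$$

*Proof.* Assume $f\ne0$. Put $f_S=\mathbb E(f\mid x_S)$, $v(S)=\|f_S\|_2^2$, and $F(t)=\mathbb E\,v(S)$ for $t$-random $S$. The polynomial $F$ is positive on $(0,1]$. Since $f_S=0$ when $|S|\le K$, the function $\varphi=tF'/F$ satisfies $\varphi(0^+)\ge K+1$.

Differentiation gives, with sums over ordered pairs,
$$tF'=\mathbb E\sum_{i\in S}[v(S)-v(S-i)],$$
$$t^2F''=\mathbb E\sum_{i\ne j\in S}[v(S)-v(S-i)-v(S-j)+v(S-i-j)].$$
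Let $g_S=\sum_{i\in S}(f_S-f_{S-i})$, so that $\mathbb E\langle f_S,g_S\rangle=tF'$. For $i\notin T$ let $a_{T,i}=f_{T+i}-f_T$. Then $\langle f_{T+i},f_{T+j}\rangle=v(T)+\langle a_{T,i},a_{T,j}\rangle$. Expanding the square and substituting $T=S-i-j$ gives
$$\mathbb E\|g_S\|_2^2=tF'+t^2F''+\Big(\frac t{1-t}\Big)^2\,\mathbb E_T\sum_{i\ne j\notin T}\langle a_{T,i},a_{T,j}\rangle,$$
where $T$ is $t$-random.

Given $x_T$, each $a_{T,i}$ is a centered function of $x_i$. By spectral independence, the last sum is at most $(\kappa-1)\sum_{i\notin T}\|a_{T,i}\|_2^2$. Also $\frac t{1-t}\mathbb E_T\sum_{i\notin T}\|a_{T,i}\|_2^2=tF'$. Cauchy–Schwarz now yields
$$\frac{(tF')^2}F\le\mathbb E\|g_S\|_2^2\le tF'+t^2F''+(\kappa-1)\frac t{1-t}\,tF'.$$
Since $t\varphi'=(tF'+t^2F'')/F-\varphi^2$, this says $\varphi'\ge-(\kappa-1)\varphi/(1-t)$. Hence $\varphi(t)\ge(K+1)(1-t)^{\kappa-1}$, and
$$\ln\frac{F(1)}{F(1-\delta)}=\int_{1-\delta}^1\frac{\varphi(t)}t\,dt\ge\frac{(K+1)\delta^\kappa}\kappa.\qquad∎$$

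## Appendix B. Polynomials on Random Subcubes

In this appendix $x$ is uniform on a Boolean cube, $x^j$ is $x$ with coordinate $j$ flipped, and $\varepsilon\in(0,1/2]$. By [16], every PTF $g$ of degree at most $d$ on $\{\pm1\}^\ell$ satisfies, for uniform $j$,
$$\Pr[g(x)\ne g(x^j)]\le8d/\sqrt\ell.\tag2$$

**Lemma 2.** *There is $\delta_1=1/\mathrm{poly}(d/\varepsilon)$ with the following property. Let $P$ be a polynomial of degree at most $d$ with values in a Euclidean space. Obtain $y$ from $x$ by resampling each coordinate with probability $\delta\le\delta_1$. Then*
$$\Pr\big[|P(y)-P(x)|>\varepsilon|P(x)|\big]\le\varepsilon.$$

*Proof.* It suffices to prove the inequality for $y=x^j$ in one dimension $\ell=b^3=\mathrm{poly}(d/\varepsilon)$. To see this, put each original coordinate in at most one of $\ell$ groups, each with probability $\delta/2$, and multiply every group by a new sign variable. Flipping one new variable produces the required pair. So we may take $\delta_1=1/\ell$.

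*Step 1: adaptively chosen thresholds.* Let $\tau(x)$ list the values of at most $a$ PTFs, where $a\ge1$. For each possible list $u$, let $g_u$ be a PTF. Suppose all degrees are at most $2d$. We claim that
$$\Pr\big[g_{\tau(x)}(x)\ne g_{\tau(x)}(x^j)\big]\le32ad\,\ell^{-1/6}.\tag3$$
Choose a uniform $b$-element set $I$, choose $j$ uniformly in $I$, and resample $x$ on $I$ to get $x'$. Resampling one coordinate at a time and using (2) gives $\Pr[\tau(x)\ne\tau(x')]\le16dab/\sqrt\ell$. Given $(I,x')$, the point $x$ is uniform on a $b$-dimensional cube. Hence $g_{\tau(x')}$ changes between $x$ and $x^j$ with probability at most $16d/\sqrt b$. Adding the two bounds proves (3).

*Step 2: the norm.* Put $\eta=\varepsilon/5$. Call $j$ *descending* at $x$ if $|P(x^j)|<(1-\eta)|P(x)|$. For fixed $j$ this is a PTF of degree at most $2d$. Let $\beta$ be the probability that at least $\eta\ell$ coordinates are descending.

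Draw independent uniform coordinates $j_1,\dots,j_a$, where $a=\lceil8(d+1)/\eta\rceil$. By Chebyshev's inequality, at least $d+1$ draws are descending with probability at least $\beta/2$. Let $S_t$ be the set of descending coordinates among the first $t$ draws.

Write $D_jP(x)=P(x)-P(x^j)$ and $D_S=\prod_{j\in S}D_j$. Then $D_SP\equiv0$ when $|S|>d$. Let $\Theta$ be the set of integer powers of $1+\eta/2$ in $[(\eta/2)^d,2^{d+1}]$.

Call the outcome *regular* if the draws are distinct and, for all $t<a$ and $\theta\in\Theta$, the predicate $|D_{S_t}P|>\theta|P|$ has the same value at $x$ and $x^{j_{t+1}}$. Apply (3) with $j_1,\dots,j_t$ fixed. It shows that an irregular outcome has probability at most
$$a^2/\ell+32a^2d|\Theta|\ell^{-1/6},$$
which is at most $\eta/2$ for a suitable $\ell=\mathrm{poly}(d/\varepsilon)$.

Suppose that a regular outcome has $d+1$ descending draws. Then $P(x)\ne0$. Suppose also that $S=S_t$ has at most $d$ elements, that
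$$r=|D_SP(x)|/|P(x)|\in[(\eta/2)^{|S|},2^{|S|}],$$
and that $j=j_{t+1}$ is descending. Choose $\theta\in\Theta\cap[r,(1+\eta/2)r]$. Regularity gives
$$|D_SP(x^j)|\le\theta|P(x^j)|\le(1-\eta/2)|D_SP(x)|.$$
So adding $j$ to $S$ multiplies $r$ by a factor in $[\eta/2,2]$. Starting from $r=1$, we reach a set of size $d+1$ with $D_SP(x)\neq0$, a contradiction. Therefore $\beta\le\eta$, and a uniform $j$ is descending with probability at most $2\eta$.

*Step 3: the direction.* Apply (2) to the sign of $\langle g,P\rangle$ for a standard Gaussian vector $g$. It follows that $P(x)$ and $P(x^j)$ are both nonzero and form an angle above $\eta$ with probability at most $8\pi d/(\eta\sqrt\ell)$. This is at most $\eta$ for a suitable $\ell$.

Thus, outside an event of probability $5\eta$, the coordinate $j$ is descending at neither endpoint and any angle is at most $\eta$. In that case $|P(x^j)-P(x)|\le3\eta|P(x)|$. ∎

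Fixing the coordinates outside $R$ turns a real polynomial $p$ into $\sum_{S\subseteq R}c_S\chi_S$, where $\chi_S=\prod_{i\in S}x_i$. Put $W_j=\sum_{|S|=j}c_S^2$.

**Lemma 3.** *There is $\delta=1/\mathrm{poly}(d/\varepsilon)$ such that, for every $p$ of degree at most $d$ and $\delta$-random $R$, with probability at least $1-\varepsilon$,*
$$W_j\le\varepsilon^jW_0\quad\text{for all }j\ge1 .$$
*In that case the variance on the subcube is at most $2\varepsilon$ times the squared mean.*

*Proof.* Put $\alpha=1/(d+1)$ and $\lambda=\max(1/\varepsilon,4608/\alpha)$. Let $E_j$ be the event that $j$ is the least maximizer of $\lambda^jW_j$. If the conclusion fails, some $E_j$ with $1\le j\le d$ occurs. On $E_j$,
$$W_j>0,\qquad W_{j-1}\le\lambda W_j,\qquad W_{j+l}\le\lambda^{-l}W_j\quad(l\ge1).$$

Fix $j\ge1$. Let $A$ be an $\alpha$-random subset of $R$, and let $B=R\setminus A$. Let $P(y)$ be the vector of degree-$(j-1)$ coefficients of $p$ after the coordinates outside $B$ are fixed to $y$. This polynomial has degree at most $d$, is determined by $(B,j)$, and ignores $y_B$. On our subcube its entries are
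$$P_T(y)=\sum_{I\subseteq A}c_{T\cup I}\chi_I(y),\qquad T\subseteq B,\ |T|=j-1.$$
Let $u_l\le W_{j-1+l}$ be the sum of its squared coefficients of degree $l$. On $E_j$,
$$\mathbb E_Au_1=j\alpha(1-\alpha)^{j-1}W_j\ge\alpha W_j/3.$$
Since $u_1\le W_j$, we have $u_1\ge\alpha W_j/6$ with probability at least $\alpha/6$. Assume this holds.

Let $y$ be uniform on the subcube, and resample it on $A$ to get $y'$. Write $P(y)-P(y')=Z_1+Z_2$, where $Z_1$ is the linear part. We have three estimates.

- $\mathbb E|Z_1|^2=2u_1$ and $\mathbb E|Z_1|^4\le3(2u_1)^2$. By Paley–Zygmund, $\Pr[|Z_1|^2\ge u_1]\ge1/12$.
- $\mathbb E|Z_2|^2\le4W_j/\lambda$, so $\Pr[|Z_2|^2>u_1/4]\le96/(\lambda\alpha)\le1/48$.
- $\mathbb E|P(y)|^2\le2\lambda W_j$, so $\Pr[|P(y)|^2>96\lambda W_j]\le1/48$.

Hence, with probability at least $1/24$,
$$|P(y)-P(y')|>\tfrac1{50}\sqrt{\alpha/\lambda}\,|P(y)|.\tag4$$
The unconditional probability of (4) is therefore at least $\alpha\Pr[E_j]/144$.

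On the other hand, condition only on $B$. Then $y$ is uniform, and $A$ is a random subset of the complement of $B$ with density $\delta\alpha/(1-\delta+\delta\alpha)\le\delta$. Take $\delta$ from Lemma 2 with parameter
$$\varepsilon'=\min\{\sqrt{\alpha/\lambda}/50,\ \varepsilon\alpha/(144d)\}.$$
Then (4) has probability at most $\varepsilon'$, so $\Pr[E_j]\le\varepsilon/d$. Sum over $j$. ∎

## Appendix C. Construction of Probes

**Proposition 1.** *For $\eta,\zeta\in(0,1/2]$, every admissible $\mu$ has a $(d,\eta,K,\zeta)$-probe with $K=\mathrm{poly}(d,\log n,1/\eta)\log(1/\zeta)$.*

### 1) The graphical case

*An observation that removes dependence.* Erase each $x_i$ independently with probability $1/(e^2\Delta)$. Independently, form $y=\sqrt{2L}\,\iota(x)+N(0,I)$. Put $\Gamma=J+LI$, so that $0\preceq\Gamma\preceq2LI$, and with fresh noise let
$$u=\Gamma^{1/2}y/\sqrt{2L}+N\big(0,\,I-\Gamma/(2L)\big).$$
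Let $\omega$ consist of $u$ and the partly erased copy of $x$.

Given $x$, the law of $u$ is $N(\Gamma^{1/2}\iota(x),I)$. Since $|\iota(x)|^2=n$, its likelihood cancels the quadratic term of $\mu$. Thus $\mu(\cdot\mid\omega)$ is a product over the connected components of the erased set in $G$. We call these components *blocks*.

At most $(e\Delta)^{k-1}$ connected $k$-sets contain a given vertex. Therefore, except with probability $\eta/2$, all blocks have size at most $B=\lceil\ln(2n/\eta)\rceil$.

Now consider the channel from $x_i$ to the pair consisting of its possibly erased copy and $y_i\in\mathbb R^q$. Its $q$ output laws share a common component of mass $\delta_0\in(0,1/2]$, which depends only on $q,L,\Delta$. Consequently $\omega$ can be generated from $(S,x_S)$ and independent randomness, where $S$ is $(1-\delta_0)$-random and independent of $x$.

For $f\perp V_K$ and fixed $I\subseteq[n]$, Jensen's inequality and Lemma 1 then give
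$$\|\mathbb E(f\mid\omega,x_I)\|_2^2\le\mathbb E_S\|\mathbb E(f\mid x_{S\cup I})\|_2^2\le2^{|I|}e^{-K\delta_0^\kappa/\kappa}\|f\|_2^2.\tag5$$
Here we used that $S\cup I$ has the law of $S$ conditioned on $I\subseteq S$, an event of probability at least $2^{-|I|}$.

*The probe.* If some block is larger than $B$, put $O=\bot$. Otherwise draw $x'\sim\mu(\cdot\mid\omega)$ conditionally independently of $x$. For each block $j$ draw a uniform sign $z_j$, and on that block set $x^{z_j}=x$ and $x^{-z_j}=x'$. Let $R$ be a $\delta$-random set of blocks, with $\delta$ from Lemma 3 for parameter $\eta^2/2$. Put
$$O=(\omega,x^+,x^-,R,z_{R^c}).$$

*Proof of (P1).* Given $(\omega,x^+,x^-)$, the vector $z$ is uniform, by exchangeability within each block. Every feature depends on at most one $z_j$, so $p(x)$ has degree at most $d$ in $z$. Lemma 3 applies, and the total failure probability is at most $\eta/2+\eta^2/2\le\eta$.

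*Proof of (P2).* The event $O=\bot$ is independent of $x$, so $\mathbb E(f\mid O=\bot)=0$.

Otherwise, given $\omega$, the probe acts independently on the blocks. A centered function $g$ of one block has conditional expectation $g(x)$ with probability $1-\delta$, and $(g(x)+g(x'))/2$ with probability $\delta$. Its squared norm is thus multiplied by exactly $1-\delta/2$.

Take the orthogonal (Efron–Stein) decomposition of $f$ over the blocks. By tensorization, the images of its components are orthogonal, and a component on $l$ blocks has its squared norm multiplied by $(1-\delta/2)^l$. A component on at most $k$ blocks, with union $I$, has conditional norm at most that of $\mathbb E(f\mid\omega,x_I)$. Summing (5) over all $|I|\le kB$ gives
$$\|\mathbb E(f\mid O)\|_2^2\le\Big[e^{-\delta k/2}+(2n+1)^{kB}e^{-K\delta_0^\kappa/\kappa}\Big]\|f\|_2^2.$$
Take
$$k=\Big\lceil\tfrac2\delta\ln\tfrac2{\zeta^2}\Big\rceil,\qquad K=\Big\lceil\kappa\delta_0^{-\kappa}\big(kB\ln(2n+1)+\ln\tfrac2{\zeta^2}\big)\Big\rceil.\qquad∎$$

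### 2) The smoothed case

Write $\partial_S$ for the derivative of a multilinear polynomial in the variables of $S$.

**Lemma 4.** *Let $x$ be a $\sigma$-noisy copy of an arbitrary random $z$, let $\Lambda\ge1$, and let $\varepsilon\in(0,1/2]$. There is $\delta=1/\mathrm{poly}(d\Lambda/\varepsilon)$ such that, for $p\in V_d$ and an independent $\delta$-random $R$, with probability at least $1-\varepsilon$,*
$$\sum_{\emptyset\ne S\subseteq R}\Lambda^{|S|}(\partial_Sp(x))^2\le\varepsilon^2p(x)^2.\tag6$$

*Proof.* Condition on $z$ and on the set of replaced coordinates, on which $x$ is uniform. Apply Lemma 3 there with parameter $\varepsilon_1=\varepsilon^3/(25\Lambda)$. Call its density $\delta'$ and its random set $R'$.

When its conclusion holds, the left side of (6), with $R'$ in place of $R$, has mean
$$\sum_{j\ge1}\big((1+\Lambda)^j-1\big)W_j\le4\Lambda\varepsilon_1W_0$$
on the subcube. Also $\Pr[p^2<W_0/4]\le8\varepsilon_1$ there. By Markov's inequality, (6) for $R'$ fails with total probability at most $9\varepsilon_1+16\Lambda\varepsilon_1/\varepsilon^2\le\varepsilon$.

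Given $(x,z)$, coordinates belong to $R'$ independently, each with probability at least $\delta=\sigma\delta'/2$. So $R'$ can be thinned to a $\delta$-random set $R$ independent of $x$. Thinning preserves (6). ∎

**Lemma 5.** *If $z$ is $\kappa$-spectrally independent and $x$ is its $\sigma$-noisy copy, then every $f(x)$ satisfies*
$$\operatorname{Var}f\le C_P\,\mathcal E,\qquad\text{where } \mathcal E=\sum_i\mathbb E(\partial_if)^2\text{ and } C_P=2\sigma^{-2\kappa}.$$

*Proof.* Give the coordinates independent uniform times in $[0,1]$, and let coordinate $i$ be *kept* (not replaced) when its time is at most $1-\sigma$. For $t\le1-\sigma$, let $\mathcal F_t$ reveal the set $S_t$ of coordinates with time at most $t$, together with $z_{S_t}$. Put $v(t)=\mathbb E\operatorname{Var}(f\mid\mathcal F_t)$.

Each unrevealed coordinate arrives at rate $1/(1-t)$. Summing the squared jumps of the martingale $\mathbb E(f\mid\mathcal F_t)$ gives
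$$-v'(t)=\frac1{1-t}\,\mathbb E\sum_{i\notin S_t}(a_i+b_i)^2,$$
where
$$a_i=\mathbb E(f\mid\mathcal F_t,z_i,i\text{ kept})-\mathbb E(f\mid\mathcal F_t,z_i),\qquad b_i=\mathbb E(f\mid\mathcal F_t,z_i)-\mathbb E(f\mid\mathcal F_t).$$
Given $(\mathcal F_t,z_i)$, the noise at $i$ is independent of the other features. Hence $|a_i|\le|\mathbb E(\partial_if\mid\mathcal F_t,z_i)|$. Conditionally on $\mathcal F_t$, spectral independence gives
$$\sum\mathbb Eb_i^2=\operatorname{Cov}\Big(f,\sum b_i\Big)\le\Big(\kappa\operatorname{Var}f\cdot\sum\mathbb Eb_i^2\Big)^{1/2}.$$
Therefore $-v'\le2(\mathcal E+\kappa v)/(1-t)$. Integrating,
$$\mathcal E+\kappa v(0)\le\sigma^{-2\kappa}\big(\mathcal E+\kappa v(1-\sigma)\big).$$
Finally $v(0)=\operatorname{Var}f$, and $v(1-\sigma)\le\mathcal E$ by the Poincaré inequality on the uniform cube. ∎

*The probe.* Take $\delta$ from Lemma 4 with $\varepsilon=\eta/2$ and $\Lambda=36dC_P$. Let $O=(R,x_{R^c})$ for an independent $\delta$-random $R$.

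*Proof of (P2).* Conditioning on some coordinates of $x$ tilts the law of $z$, and the remaining coordinates are still a noisy copy. For those coordinates,
$$\operatorname{Var}\sum a_ix_i=(1-\sigma)^2\operatorname{Var}\sum a_iz_i+\big(1-(1-\sigma)^2\big)\sum a_i^2\le\kappa\sum a_i^2\operatorname{Var}x_i.$$
So $\mu$ is $\kappa$-spectrally independent. Lemma 1 gives (P2) with $K=\lceil2\kappa\delta^{-\kappa}\ln(1/\zeta)\rceil$.

*Proof of (P1).* Except with probability $\eta$ over $O$, inequality (6) has conditional probability at least $1/2$. Fix such an $O$ and work under the conditional law of $x_R$, to which Lemma 5 applies.

Let $\nabla^jp$ be the tensor of $j$th derivatives in the variables of $R$, and let $\nu_j=\|\nabla^jp\|_2$. We have $|p|\le2\nu_0$ with probability at least $3/4$. Since $j!\le d^j$ for $j\le d$, with probability at least $1/4$,
$$|\nabla^jp|\le a_j:=(6\sqrt{C_P})^{-j}\eta\nu_0\qquad\text{for all }j\ge1.$$
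If a random vector $Z$ satisfies $|Z|\le a$ with probability at least $1/4$, then $\|Z\|_2\le a+3\sqrt{\operatorname{Var}Z}$. Lemma 5, applied entrywise, therefore gives $\nu_j\le a_j+3\sqrt{C_P}\,\nu_{j+1}$.

Since $\nu_{d+1}=0$, we obtain $3\sqrt{C_P}\,\nu_1\le\eta\nu_0$. Hence $\operatorname{Var}p\le\eta^2\nu_0^2/9$. As $\nu_0^2=\operatorname{Var}p+(\mathbb Ep)^2$, this proves (P1). ∎

## Appendix D. Proofs of Theorem 1 and Its Corollaries

*Proof of Theorem 1.* Put $\eta=\varepsilon^2/(720m\ln(4/\gamma))$. Let $\mathcal L$ be the set of integer powers of $1+\eta$ in $[\gamma/4,1]$. Its size $H$ is at most $3\ln(4/\gamma)/\eta$. Take a $(d,\eta,K_0,\zeta)$-probe from Proposition 1, with $\zeta=\eta\gamma/\sqrt{5H}$.

*The good event.* Write $\bar p_k=\mathbb E(p_k\mid O)$. Let $\mathcal G$ be the event that, for all $k$,
$$\bar p_k\ge\gamma/2\quad\text{and}\quad\operatorname{Var}(p_k\mid O)\le\eta^2\bar p_k^2.$$
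By (P1) and Chebyshev's inequality, except with probability $m(\eta+4\eta^2)$, all the variance conditions hold and $|p_k(x)-\bar p_k|\le|\bar p_k|/2$ for all $k$. Thus
$$\Pr[\mathcal G^c]\le\mu(\min_kp_k<\gamma)+2m\eta.\tag7$$
Let $e_{k,\lambda}$ indicate that $\mathcal G$ holds and that $\lambda$ is the largest element of $\mathcal L$ not exceeding $\bar p_k$. Then $\sum_\lambda e_{k,\lambda}=\mathbf 1_{\mathcal G}$ for each $k$. When $e_{k,\lambda}=1$ we have $1\le\bar p_k/\lambda\le1+\eta$, so
$$\mathbb E\big[e_{k,\lambda}(1-p_k/\lambda)^2\big]\le5\eta^2\,\mathbb Ee_{k,\lambda}.\tag8$$

*The polynomials.* Fix a linear map $\Pi:L^2(\mu)\to V_{K_0}$ that agrees with orthogonal projection on the support of $\mu$. Define
$$\bar a_{k,\lambda}=\mathbb E(e_{k,\lambda}\mid x),\qquad a_{k,\lambda}=\Pi\bar a_{k,\lambda},\qquad s=\Pi\Pr(\mathcal G\mid x).$$
By linearity, $s=\sum_\lambda a_{k,\lambda}$ on all of $\mathcal X$, for each $k$.

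The function $f=\bar a_{k,\lambda}-a_{k,\lambda}$ is orthogonal to $V_{K_0}$. By (P2),
$$\|f\|_2^2=\mathbb E[fe_{k,\lambda}]=\mathbb E\big[\mathbb E(f\mid O)\,e_{k,\lambda}\big]\le\zeta\|f\|_2,$$
so $\|f\|_2\le\zeta$. Now set
$$Z=H\sum_{k,\lambda}a_{k,\lambda}^2(1-p_k/\lambda)^2,\qquad U=(1+\varepsilon/3)(1-s)^2+(1+3/\varepsilon)Z.$$
The degree of $U$ is at most $2K_0+2d$, which has the stated form.

*The pointwise bound.* Clearly $U\ge0$. If $p_k(x)\le0$, then $1-p_k(x)/\lambda\ge1$ for every $\lambda$, so $Z(x)\ge H\sum_\lambda a_{k,\lambda}(x)^2\ge s(x)^2$. By Cauchy–Schwarz,
$$U(x)\ge(1+\varepsilon/3)(1-s)^2+(1+3/\varepsilon)s^2\ge1.$$

*The mean.* Use $a^2\le2\bar a+2(a-\bar a)^2$, inequality (8), and $|1-p_k/\lambda|\le5/\gamma$. These give
$$\mathbb E_\mu Z\le2H\big(5m\eta^2+25mH\zeta^2/\gamma^2\big)=20mH\eta^2\le\varepsilon^2/12.$$
Orthogonal projection fixes constants and does not increase norms, so $\mathbb E_\mu(1-s)^2\le\Pr[\mathcal G^c]$. Hence $\mathbb E_\mu U\le\Pr[\mathcal G^c]+2\varepsilon/3$. Inequality (7) and $2m\eta\le\varepsilon/3$ finish the proof. ∎

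*Proof of Corollary 1.1.* Apply Theorem 1 to $\gamma p$ with $\gamma=1/(2^b+1)$. Since $p$ is integer-valued,
$$Q(p\le0)\le\mathbb E_QU=\mathbb E_\mu U\le\mu(p\le0)+\varepsilon.$$
The same argument for $1-p$ gives the other direction. ∎

*Proof of Corollary 1.2.* Apply Lemma 4 with $\Lambda=1$ and parameter $\varepsilon/4$. Call $S$ *large* at $x$ if $|\partial_Sp(x)|>|p(x)|$; then $1\le|S|\le d$. For all $x$ outside a set of measure $\varepsilon/2$, the set $R$ contains no large set with probability at least $1/2$.

For such an $x$, a maximal disjoint family of large sets has at most $\delta^{-d}$ members. Its union has at most $D=\lceil d\delta^{-d}\rceil$ elements and meets every large set. Fix these coordinates. On the resulting subcube, Taylor expansion at $x$ gives $|p|\le(2n+1)^d|p(x)|$.

Now define
$$p'=(n+1)^{-D}\,p\sum_A\frac{\mathbf 1_A}{\max_A|p|},$$
where $A$ ranges over the subcubes with at most $D$ fixed coordinates on which $p\not\equiv0$. Then $p'$ has degree at most $d+D$, has the same sign as $p$ everywhere, and satisfies $|p'|\le1$. At each of the above points with $p(x)>0$,
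$$p'(x)\ge\gamma:=(n+1)^{-D}(2n+1)^{-d}.$$
Theorem 1 for $p'$, with error $\varepsilon/2$, gives $Q(p\le0)\le\mu(p\le0)+\varepsilon$. For the other direction, use $\tau-p$, where $\tau$ is the least positive value of $p$. If there is no such value, the claim is trivial. ∎

## Appendix E. Proof of Theorem 2

Fix $h\in\mathcal H_d$ and $c\le C$. Let $\bar r_c$ be $r_c$ clipped to $[0,1]$, so that $\bar r_c(x)=\Pr_\theta[r_c(x)>\theta]$. Write $\pi_c=P^t(Y=c)$ and
$$a_c=\mathbb E^s[\bar r_c\mathbf 1_{Y=c}],\qquad u_c=\mathbb E^t[\bar r_c\mathbf 1_{Y=c}],\qquad v_c=\mathbb E^t[(1-\bar r_c)\mathbf 1_{Y\ne c}].$$
The classifier errs only if the true known class rejects or another class accepts. Hence $\mathbb E_\theta R^t(f)\le\sum_c(u_c+v_c)$.

Averaging the definition of $\rho_{w,c}$ over $\theta$ gives $u_c\le wa_c+\rho_{w,c}$. Therefore
$$\bar J_c:=2wa_c+\mathbb E^t(1-\bar r_c)=2wa_c+\pi_c-u_c+v_c\ge\pi_c+u_c+v_c-2\rho_{w,c}.\tag9$$

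Apply Theorem 1 to $P^s(\cdot\mid Y=c)$ and the polynomials $h_c-h_k$, $k\ne c$. Call the result $U_c$. Let $A_c$ be the set where $h_c$ is the strictly largest score. Since $U_c\ge0$ and $(1-U_c)_+\le\mathbf 1_{A_c}$,
$$\mathbb E\widehat J_c(U_c)\le2w\big[P^s(Y=c,\operatorname{mar}h<\gamma)+\varepsilon P^s(Y=c)\big]+\pi_c+P^t(X\in A_c,Y\ne c).\tag{10}$$

The sets $\{r>\theta\}$ with $r\in V_K$ have VC dimension at most $M$. Their expected uniform deviation on $N$ samples is thus at most $c_0\sqrt{M/N}$, and the same holds after intersecting with $\{Y=c\}$. Clipping does not increase (1), and $r_c$ minimizes (1). It follows that
$$\mathbb E\bar J_c\le\mathbb E\widehat J_c(U_c)+c_0\big(2w\sqrt{M/N^s}+\sqrt{M/N^t}\big).$$
Combine this with (9) and (10), and sum over $c$. The sets $A_c$ are disjoint, so $\sum_cP^t(X\in A_c,Y\ne c)\le R^t(h)$. ∎
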